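# Randomized Mirror Descent for Losses Coming by a Poisson Flow: Dependent Gradient Noise with Small Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**—We minimize a convex Lipschitz loss whose noisy subgradients arrive at the jumps of a Poisson flow with unknown bounded intensity. The noise need not be independent, unbiased or mixing. It may react to the whole past, but not to the controller's current coin toss. We assume that it has bounded second moments and that, over the first $n$ arrivals, its partial sums exceed their size under independence by at most $Z$, in a Hölder norm of order $\nu$ with respect to the control. For the Euclidean norm and known parameters, we construct a randomized method with terminal error $n^{-1/2}+(Z/n)^{1/\max\{1,\,2-3\nu\}}$, up to logarithms. A matching lower bound holds in high dimension when the noise level equals the Lipschitz constant. Thus dependence costs only the unavoidable term $Z/n$ exactly when $\nu\ge1/3$. For $\nu\ge1/2$, and in particular for additive noise, the integral loss regret on horizon $T$ is at most of order $\sqrt T+Z$, up to logarithms. In high dimension, every deterministic strategy has worst-case regret at least of order $\sqrt{ZT}$, even for additive noise.

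## I. INTRODUCTION

The Mirror Descent Method (MDM) [1], [2] accumulates subgradients in the dual space and maps their sum to the feasible set. Nazin, Anulova and Tremba [3] applied it to losses that occur at the jumps of a Poisson process. They proved a regret bound $C\sqrt T$ when the gradient noises are additive, unbiased, mutually independent and independent of the flow.

A disturbance that evolves in continuous time rarely gives independent samples. A daily load cycle, for instance, biases many consecutive gradients in the same direction, although it averages out. We ask what can be guaranteed if averaging out is all that we know.

For dependent observations, the usual regret bounds have order $\sqrt{t_{\rm mix}n}$ after $n$ steps [4], [5]; see also the recent study [6]. They cannot be improved in terms of the mixing time $t_{\rm mix}$ alone. For linear stochastic approximation, the long-run variance can replace the mixing time in the leading term [7]. Conditions on partial sums of the noise go back to Kushner and Clark [8]. Their finite-time versions appear in the analysis of error feedback [9] and, for smooth losses, in [10], [11]. These results concern ordinary gradient recursions, which cyclic data are known to slow down [12].

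Let $Z$ measure the partial sums of the noise, and let $\nu$ be their Hölder exponent in the control. Section III contains three results.

1. For additive noise in any norm, the bound $C\sqrt T$ of [3] survives without independence. It suffices that second moments are bounded and that the sum of the first $i$ noises has order $\sqrt i$ (Theorem 1).
2. For control-dependent noise in high-dimensional Euclidean space, we find the minimax terminal error for every $\nu$, up to logarithms. Its exponent changes at $\nu=1/3$. For $\nu\ge1/2$ the minimax regret is $\sqrt T+Z$, up to logarithms (Theorems 2 and 3).
3. Randomization is necessary. For additive noise with $Z$ of order $\sqrt T$, every deterministic strategy has worst-case regret at least of order $T^{3/4}$ in high dimension (Theorem 3). This includes MDM with any proxy function and any step sizes.

Several ingredients are known. Random signs were used against almost arbitrary noise by Granichin and Polyak [13]. Reference gradients come from variance reduction [14], and queries at an averaged point from [15], [16]. Averaged queries were combined with a tree of gradient differences in [17], for privacy with smooth losses and independent data. Our dyadic blocks follow the Rademacher–Menshov argument, and our lower bounds use the smoothed maximum of linear forms from [1], [18], [19]. The new elements are a descent step that tolerates arbitrary errors on every time scale, the advance measurement of gradients along a predicted trajectory, and the noise that shows this to be optimal.

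## II. PROBLEM STATEMENT

### A. Preliminaries and Notation

The space $\mathbb R^N$ has a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$. The control set $\Theta$ is convex and compact, with diameter $D>0$. The letters $C,c$ denote positive absolute constants that may change from line to line.

A counting process $X_t$ has jump times $0=\tau_0<\tau_1<\tau_2<\cdots$. The $i$-th arrival carries a jointly measurable random function $\xi_i:\Theta\to\mathbb R^N$, the noise. The noise is *additive* if each $\xi_i$ is constant on $\Theta$. The controller has random seeds $U_1,U_2,\ldots$.

There are $\sigma$-fields $\mathcal F_{i-1}\subset\mathcal H_i\subset\mathcal F_i$ such that:

- $\tau_i$ and $\xi_i$ are $\mathcal H_i$-measurable;
- $U_i$ is $\mathcal F_i$-measurable and independent of $\mathcal H_i$.

Thus the flow and the noise may depend on each other and on all earlier controls. Only the current seed is hidden from them.

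### B. Loss Function and Control Problem

The loss $Q:\Theta\to\mathbb R$ is convex and continuous, with a Borel subgradient $\partial Q$ and a minimizer $\theta^*$. Put $\Delta(\theta)=Q(\theta)-Q(\theta^*)$.

A strategy applies a control $\theta_i\in\Theta$ on $(\tau_{i-1},\tau_i]$ and then observes
$$g_i=\partial Q(\theta_i)+\xi_i(\theta_i).$$
Here $\theta_i$ is a measurable function of $(\tau_l,g_l)_{l<i}$ and $U_1,\ldots,U_i$. The strategy is *deterministic* if it does not use the seeds.

The integral loss regret is
$$\mathcal R_T=\mathbb E\sum_{i=1}^{X_T}\Delta(\theta_i).$$
We also consider the terminal error $\mathbb E\Delta(\hat\theta_n)$ of an estimate $\hat\theta_n\in\Theta$ formed after $n$ arrivals.

### C. Assumptions

Fix $L,\sigma,\bar\lambda>0$, and put $G=L+\sigma$ and $n=\lceil2\bar\lambda T\rceil$.

**A1.** $\|\partial Q(\theta)\|_*\le L$ on $\Theta$.

**A2.** The process $X$ has a non-anticipating intensity not exceeding $\bar\lambda$.

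**A3.** $\mathbb E\|\xi_i(p)\|_*^2\le\sigma^2$ for every $i\le n$ and every $\mathcal F_{i-1}$-measurable $p\in\Theta$.

The last assumption replaces independence. It is used with the Euclidean norm and has parameters $Z\ge0$ and $\nu\in[0,1]$. We set $0^0=1$.

**A4.** Let $s+w\le n$ and $S=\xi_{s+1}+\cdots+\xi_{s+w}$. For all $\mathcal F_s$-measurable $p,q\in\Theta$,
$$\mathbb E|S(p)|^2\le\sigma^2w+Z^2,\qquad 
\mathbb E|S(p)-S(q)|^2\le4\sigma^2w+Z^2\,\mathbb E\big(|p-q|/D\big)^{2\nu}.$$

Martingale differences satisfying A3 satisfy A4 with $Z=0$. At the other extreme, A4 holds for any sequence of functions whose partial sums are bounded by $Z/2$ and have $\nu$-Hölder constant at most $Z/(2D^\nu)$. For additive noise the second inequality is automatic.

## III. RANDOMIZED MIRROR DESCENT (ALGORITHMS)

Both algorithms run in epochs $k=0,1,\ldots$. Epoch $k$ has parameter $M=2^k$ and starts from a point $x^{(k)}$. The point $x^{(0)}\in\Theta$ is arbitrary.

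### A. Algorithm for Additive Noise

Let $V:\Theta\to[0,\bar V]$ be continuous and $\alpha$-strongly convex with respect to $\|\cdot\|$. For vectors $h_1,\ldots,h_M$, MDM produces the points
$$y_j=\arg\min_{y\in\Theta}\Big\{\Big\langle\sum_{l<j}h_l,\,y\Big\rangle+\beta V(y)\Big\}.\tag{1}$$
For arbitrary $h_j$ they satisfy the standard inequality [2]
$$\sum_{j=1}^M\langle h_j,y_j-\theta^*\rangle\le\beta\bar V+\frac1{2\alpha\beta}\sum_{j=1}^M\|h_j\|_*^2 .\tag{2}$$

In epoch $k$, put $\beta=3G\sqrt{M/(2\alpha\bar V)}$ and proceed as follows.

1. Apply $x^{(k)}$ for $M$ arrivals. Let $\hat g$ be the mean output.
2. For $j=1,\ldots,M$, draw a fair sign $\epsilon$. At the next arrival, apply the point $y_j$ of (1) if $\epsilon=1$, and $x^{(k)}$ otherwise. From the output $g$ form $h_j=2\epsilon g+\hat g$.
3. Put $x^{(k+1)}=M^{-1}\sum_jy_j$.

### B. Algorithm for Control-Dependent Noise

Here the norm is Euclidean and $\Pi$ is the projection onto $\Theta$. Define
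$$\mu_2=\frac1{\max\{1,2-2\nu\}},\qquad \mu_3=\frac1{\max\{1,2-3\nu\}}.$$
The algorithm has a parameter $\kappa\in\{1/2,1/3\}$ and uses one of two rules: *holding*, with $\mu=\mu_2$, or *extrapolation*, with $\mu=\mu_3$.

In epoch $k$, let $m$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{M^{2\kappa},\,(GM/Z)^{2\mu}\}\big\},$$
where $GM/0=\infty$. Put
$$b=\frac Mm,\qquad J=1+\log_2m,\qquad \gamma=\frac4{m+4},\qquad \eta=\frac D{JG\sqrt m},\qquad x_0=x^{(k)}.$$

A *block* is a dyadic subinterval of the root block $O=\{1,\ldots,m\}$. There are $J$ block sizes. The parent of a block $B$ is $B'$, and the next block of the same size is $B^+$. Every block has a point $z_B\in\Theta$, with $z_B=x_0$ if $1\in B$. Put $d_B=z_B-z_{B'}$ for $B\ne O$, and $d_O=0$.

**Comparison of pairs $(p_j,q_j)_{j\in A}$, for a block $A$.** Use the next $b|A|$ arrivals. At each of them, draw a label that equals each $j\in A$ with probability $1/(b|A|)$ and is void otherwise. Draw also an independent fair sign $\epsilon_i$. If the label is $j$, apply $p_j$ when $\epsilon_i=1$ and $q_j$ when $\epsilon_i=-1$. If it is void, apply $x_0$. Return
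$$\hat\delta_j=2\sum_{i\text{ with label }j}\epsilon_ig_i,\qquad j\in A.$$
This is an estimate of $\partial Q(p_j)-\partial Q(q_j)$.

**Processing of a block $B=\{s+1,\ldots,s+|B|\}$.**

1. For $j\in B$ define reference points in $\Theta$ by
$$r_j^B=x_s\quad\text{(holding)},\qquad r_j^B=z_B+(1-\gamma)^{j-s}(x_s-z_B)\quad\text{(extrapolation)}.$$
2. If $B=O$, all these points equal $x_0$. Apply $x_0$ for $M$ arrivals and let every $\hat a_j^O$ be the mean output. If $B\ne O$, compare $(r_j^B,r_j^{B'})_{j\in B}$ and put $\hat a_j^B=\hat a_j^{B'}+\hat\delta_j$.
3. If $B=\{j\}$, put $z_j=z_B$ and $x_j=(1-\gamma)x_{j-1}+\gamma z_j$. Otherwise process the left half of $B$ and then its right half.
4. Compare $(x_j,r_j^B)_{j\in B}$. With the new $\hat\delta_j$, put $\hat\Sigma_B=\sum_{j\in B}(\hat a_j^B+\hat\delta_j)$.
5. Put
$$P_B=\eta\hat\Sigma_B+\frac{d_B}{12},\qquad h_B=P_B-\sum_{A:\,A'=B}P_A,\qquad z_{B^+}=\Pi(z_B-h_B),\tag{3}$$
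omitting the last assignment if $B^+$ does not exist.

The epoch consists of processing $O$, which takes $2JM$ arrivals. It ends with $x^{(k+1)}=m^{-1}\sum_{j=1}^mx_j$. The terminal estimate $\hat\theta_n$ is the starting point of the epoch that contains arrival $n+1$.

*Remark 1:* Recursion (3) pays for the squared errors of the block sums $\hat\Sigma_B$. A comparison at distance $D\rho$ adds an error of order $Z\rho^\nu/b$. At a scale with $K$ blocks, holding gives $\rho\approx K^{-1}$ and extrapolation gives $\rho\approx K^{-3/2}$. The total squared error is then proportional to $K^{1-2\nu}$ or $K^{1-3\nu}$. This explains the values $1/2$ and $1/3$.

### C. Main Results

**Theorem 1.** *Let the noise be additive and let A1–A3 hold. Put*
$$\zeta(j)=\max_{i\le\min\{j,n\}}\mathbb E\|\xi_1+\cdots+\xi_i\|_* .$$
*The algorithm of Section III-A, which uses neither $T$ nor $\zeta$, satisfies*
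$$\mathcal R_T\le36\,G\sqrt{\frac{(n+1)\bar V}{\alpha}}+7D\sum_{k\ge0:\ 2^{k+1}\le n+1}\zeta(3\cdot2^k)+2LD .$$
*If $\zeta(j)\le\sigma\sqrt j$ for all $j$, the middle term is at most $30D\sigma\sqrt{n+1}$.*

**Theorem 2.** *Let the norm be Euclidean and let A1–A4 hold. The algorithm of Section III-B has the following guarantees.*

*(a) With extrapolation and $\kappa=1/2$,*
$$\mathbb E\Delta(\hat\theta_n)\le CGD\Big[n^{-1/2}+\Big(\frac Z{Gn}\Big)^{\mu_3}\Big]\ln^3(2n).$$

*(b) With extrapolation and $\kappa=1/3$,*
$$\mathcal R_T\le CGD\,n\Big[n^{-1/3}+\Big(\frac Z{Gn}\Big)^{\mu_3}\Big]\ln^4(2n).$$

*(c) With holding and $\kappa=1/2$,*
$$\mathcal R_T\le CGD\,n\Big[n^{-1/2}+\Big(\frac Z{Gn}\Big)^{\mu_2}\Big]\ln^4(2n).$$
*In particular, $\mathcal R_T\le CD\,(G\sqrt n+Z)\ln^4(2n)$ for $\nu\ge1/2$.*

**Theorem 3.** *Let $\sigma=L$, $0\le Z\le Ln$ and $\bar\lambda T\ge1$. Let the flow have constant intensity $\bar\lambda$, and let $\Theta$ be a Euclidean ball in dimension $N\ge2^{11}(n+1)^6$.*

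*(a) For every strategy there are a loss and nonrandom noise functions satisfying A1, A3 and A4 such that*
$$\frac{\mathcal R_T}n\ge cLD\Big[n^{-1/2}+\Big(\frac Z{Ln}\Big)^{\mu_3}\Big].$$
*The same statement holds for the terminal error of any estimate, in place of $\mathcal R_T/n$.*

*(b) For every deterministic strategy there are a loss and an additive noise satisfying A1, A3 and A4 such that*
$$\mathcal R_T\ge cD\sqrt{L(L+Z)\,n}.$$

*Remark 2:* In the setting of Theorem 3, the minimax terminal error is determined up to logarithms for all $Z$ and $\nu$. The minimax regret is determined up to logarithms in three cases: $\nu\ge1/2$; $\nu=0$; and $(Z/Ln)^{\mu_3}\ge n^{-1/3}$. The last case includes every $Z\ge Ln^{2/3}$, so there the threshold $\nu=1/3$ also holds for the regret. For $0<\nu<1/2$ and smaller $Z$, our regret bounds need not match. The bound in Theorem 3(b) is attained up to one logarithm (Appendix F).

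## IV. EXAMPLES

### A. A Server with a Daily Cycle

As in [3], a server redirects part of its incoming work. Here $\theta$ lists the redirected fractions of the task types. Requests form a marked Poisson process. Both the intensity $\lambda(t)\le\bar\lambda$ and the law of a request $\omega$ arriving at time $t$ are unknown and have period $T_0$.

The cost $F(\theta,\omega)$ is convex in $\theta$, with $|\partial F|\le L$, and the server observes $\partial F(\theta_i,\omega_i)$. Let $Q$ and $\partial Q$ be the averages of $F$ and $\partial F$ per request over one period. Let $u_t(\theta)$ be the mean of $\partial F(\theta,\omega)-\partial Q(\theta)$ for a request at time $t$. Suppose that, for some $H\ge2L$,
$$|u_t(p)-u_t(q)|\le H\,(|p-q|/D)^{1/2}.$$
For instance, let $F$ be the overflow $(\langle a,\mathbf 1-\theta\rangle-y)_+$ plus a fixed convex redirection fee. If the workload satisfies $|a|\le L$ and the free capacity $y$ has conditional density at most $f_0$ given $a$, then $H=2\max\{L,f_0L^2D\}$ is suitable.

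The compensated sum
$$S(p)-\int_{\tau_s}^{\tau_{s+w}}\lambda(t)u_t(p)\,dt$$
has second moment at most $4L^2w$. The integral vanishes over full periods, so its norm is at most $\bar\lambda T_0H$. The same argument applies to $S(p)-S(q)$. Hence A3 and A4 hold with $\sigma=3L$, $Z=\sqrt2\,\bar\lambda T_0H$ and $\nu=1/2$. Theorem 2(c) gives
$$\mathcal R_T\le CD\,\big(L\sqrt n+H\bar\lambda T_0\big)\ln^4(2n).$$
The number of requests per cycle is added to the square-root term instead of multiplying it.

### B. Markov Noise

Let $\xi_i(\theta)=\Xi(\theta,\omega_i)$, where $(\omega_i)$ is a Markov chain with respect to $(\mathcal F_i)$. Let its kernel $\mathsf K$ and invariant law $\pi$ satisfy $\|\mathsf K^j(\omega,\cdot)-\pi\|_{TV}\le2^{-\lfloor j/t_{\rm mix}\rfloor}$ for all $\omega$, with $t_{\rm mix}\ge 1$. Suppose that $\Xi$ is centered under $\pi$, is bounded by $H$, and has $\frac12$-Hölder constant at most $H/\sqrt D$ in $\theta$.

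For a centered function $\varphi$ with $|\varphi|\le h$, put $\phi_l=|\varphi|^2+2\langle\varphi,\sum_{j=1}^l\mathsf K^j\varphi\rangle$. From any initial state,
$$\mathbb E\Big|\sum_{i=1}^w\varphi(\omega_i)\Big|^2=\sum_{i=1}^w\mathbb E\phi_{w-i}(\omega_i)\le w\,\pi(\phi_\infty)+Ct_{\rm mix}^2h^2 .$$
The inequality follows by replacing $\phi_{w-i}$ with $\phi_\infty$, replacing the law of $\omega_i$ with $\pi$, and summing the geometric errors. The number $\pi(\phi_\infty)$ is the long-run variance of $\varphi$.

Let $\sigma_\infty^2$ bound the long-run variance of $\Xi(\theta,\cdot)$ for all $\theta$. Then A3 and A4 hold with $\sigma=\max\{H,\sigma_\infty\}$, $Z=Ct_{\rm mix}H$ and $\nu=1/2$. Therefore
$$\mathcal R_T\le CD\,\big[(L+H+\sigma_\infty)\sqrt n+Ht_{\rm mix}\big]\ln^4(2n).$$
Always $\sigma_\infty^2\le Ct_{\rm mix}H^2$, and $\sigma_\infty$ can be much smaller.

## APPENDIX

### A. Reduction to $n$ Arrivals

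By A2, the process $\exp\{X_t-(e-1)\bar\lambda t\}$ is a supermartingale, so $\mathbb Ee^{X_T}\le e^n$. Since $y_+\le e^{y-1}$, we get $\mathbb E(X_T-n)_+\le1/e$. Since $0\le\Delta\le LD$,
$$\mathcal R_T\le\sum_{i=1}^n\mathbb E\Delta(\theta_i)+LD/e.\tag{4}$$

To estimate the sum in (4), or the terminal error, we may replace $\xi_i$ by $0$ for $i>n$. Then A3, and A4 when it is assumed, hold for all indices. We may therefore complete the last epoch.

### B. Proof of Theorem 1

Consider epoch $k$, and let $S^{(k)}$ be the sum of the noises in its first step. Suppose that $h_j$ is formed at arrival $i$. The sign is independent of $\mathcal H_i$, so
$$\mathbb E[h_j\mid\mathcal H_i]=\big(\partial Q(y_j)+\xi_i\big)-\big(\partial Q(x^{(k)})+\xi_i\big)+\hat g=\partial Q(y_j)+S^{(k)}/M.$$
Minkowski's inequality gives $\mathbb E\|h_j\|_*^2\le9G^2$. By convexity and (2),
$$r_k:=\mathbb E\sum_{j=1}^M\Delta(y_j)\le3G\sqrt{2M\bar V/\alpha}+D\,\mathbb E\|S^{(k)}\|_* .$$

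The epoch begins at arrival $2^{k+1}-1$, and its first step ends before arrival $3\cdot2^k$. Thus $\mathbb E\|S^{(k)}\|_*\le2\zeta(3\cdot2^k)$.

The expected excess loss of the epoch is $\frac32M\,\mathbb E\Delta(x^{(k)})+\frac12r_k$. For $k\ge1$, convexity gives $M\,\mathbb E\Delta(x^{(k)})\le2r_{k-1}$. Hence the sum in (4) is at most
$$\tfrac32LD+\tfrac72\sum_{k:\ 2^{k+1}\le n+1}r_k .$$
Over these $k$ we have $\sum\sqrt{2^{k+1}}\le(2+\sqrt2)\sqrt{n+1}$. Both claims follow. ∎

### C. Two Lemmas

In Appendices C and D we rescale so that $D=1$. For a random vector or scalar $Y$, write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

**Lemma 1.** *Let $a_1,\ldots,a_m$ and $\hat\Sigma_B$ be arbitrary vectors with $|a_j|\le L$, and define $z_B$ by (3) with any $\eta>0$. Put*
$$e_B=\hat\Sigma_B-\sum_{j\in B}a_j,\qquad\Psi=\sum_B|e_B|^2,\qquad\Phi=\sum_B|d_B|^2,\qquad R_s=\sum_{j\le s}\langle a_j,z_j-\theta^*\rangle.$$
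*Then*
$$\eta R_m+\frac\Phi{48}\le J+\eta^2mL^2+18\eta^2\Psi.\tag{5}$$
*The right-hand side also bounds $\eta R_s$ for every $s\le m$.*

*Proof.* The projection is nonexpansive. Telescoping separately for each of the $J$ block sizes gives
$$\sum_B\langle h_B,z_B-\theta^*\rangle\le\frac J2+\frac12\sum_B|h_B|^2.\tag{6}$$

Put $\tilde d_B=d_B$ for $B\ne O$ and $\tilde d_O=x_0-\theta^*$. Collecting the terms with each $P_B$, we see that the left side of (6) equals $\sum_B\langle P_B,\tilde d_B\rangle$. Since $\sum_{B\ni j}\tilde d_B=z_j-\theta^*$, this is
$$\eta R_m+\frac\Phi{12}+\eta\sum_B\langle e_B,\tilde d_B\rangle\ \ge\ \eta R_m+\frac\Phi{12}-\frac{\Phi+1}{48}-12\eta^2\Psi .$$

Put $v_B=\eta e_B+d_B/12$. If $B=\{j\}$, then $h_B=\eta a_j+v_B$, so $|h_B|^2\le2\eta^2L^2+2|v_B|^2$. If $B$ has halves $B_1,B_2$, the exact sums cancel and $h_B=v_B-v_{B_1}-v_{B_2}$. Then $|h_B|^2\le3(|v_B|^2+|v_{B_1}|^2+|v_{B_2}|^2)$. Consequently,
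$$\frac12\sum_B|h_B|^2\le\eta^2mL^2+3\sum_B|v_B|^2\le\eta^2mL^2+6\eta^2\Psi+\frac\Phi{24}.$$
Substitution in (6) proves (5).

For the last claim, replace $a_j$ by $0$ for $j>s$. For each block not contained in $\{1,\ldots,s\}$, replace $\hat\Sigma_B$ by the new exact sum. A point $z_B$ depends only on the estimates for blocks lying to the left of $B$, so $z_1,\ldots,z_s$ do not change. The quantity $\Psi$ does not increase. Apply (5) to the modified data. ∎

**Lemma 2.** *In a comparison on a block $A$, put $\rho=\max_{j\in A}|p_j-q_j|$. For every block $B\subseteq A$,*
$$\Big\|\sum_{j\in B}\big(\hat\delta_j-\partial Q(p_j)+\partial Q(q_j)\big)\Big\|_2\le4G\sqrt{|B|}+\frac{|B|}{|A|}\,\frac Zb\,\|\rho^\nu\|_2 .\tag{7}$$
*The same bound, with $A=O$ and $\rho=1$, holds for $\sum_{j\in B}(\hat a_j^O-\partial Q(x_0))$.*

*Proof.* Let $w=b|A|$, and let $S$ be the sum of the noise functions over the $w$ arrivals of the comparison. The indices of these arrivals are nonrandom, and all the points $p_j,q_j$ are known before the first of them.

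Put $Y_i=2\epsilon_ig_i$ if the label of arrival $i$ belongs to $B$, and $Y_i=0$ otherwise. By A1 and A3, $\mathbb E|Y_i|^2\le4G^2|B|/w$. The vectors $Y_i-\mathbb E[Y_i\mid\mathcal H_i]$ are martingale differences, so their sum has $\|\cdot\|_2$-norm at most $2G\sqrt{|B|}$. Moreover,
$$\sum_i\mathbb E[Y_i\mid\mathcal H_i]=\sum_{j\in B}\big(\partial Q(p_j)-\partial Q(q_j)\big)+\frac1w\sum_{j\in B}\big(S(p_j)-S(q_j)\big).$$
By A4, the last term has norm at most
$$\frac{|B|}w\big(2\sigma\sqrt w+Z\|\rho^\nu\|_2\big).$$
Since $|B|\le w$, this proves (7).

For the last claim, the error is $(|B|/M)S(x_0)$, where $S$ is a sum of $M=b|O|$ consecutive noise functions. Use the first inequality of A4. ∎

### D. Proof of Theorem 2

Assumption A4 remains true when $\nu$ is decreased. We may thus assume $\nu\le1/2$ for holding and $\nu\le1/3$ for extrapolation. Then $1/\mu-1$ equals $1-2\nu$ or $1-3\nu$, respectively.

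Fix an epoch. Use the notation of Lemma 1 with $a_j=\partial Q(x_j)$, and put
$$\rho_B=\max_{j\in B}|x_j-r_j^B|.$$

*Step 1: errors of the block sums.* The exact gradient differences in steps 2 and 4 of the algorithm telescope to $\sum_{j\in B}a_j$. Hence $e_B$ is the sum of at most $J+1$ errors covered by Lemma 2. One comes from step 4 for $B$, and one comes from step 2 for each $A\supseteq B$.

For $A\ne O$, the points compared in step 2 are at distance at most $\rho_A+\rho_{A'}$. Put $y_O=1$ and $y_A=\|(\rho_A+\rho_{A'})^\nu\|_2$. Then
$$\|e_B\|_2\le4(J+1)G\sqrt{|B|}+\frac Zb\Big(\|\rho_B^\nu\|_2+\sum_{A\supseteq B}\frac{|B|}{|A|}\,y_A\Big).$$

Both $\sum_{A\supseteq B}(|B|/|A|)^{1/2}$ and $\sum_{B\subseteq A}(|B|/|A|)^{3/2}$ are at most $2+\sqrt2$. The Cauchy–Schwarz inequality therefore gives
$$\sum_B\Big(\sum_{A\supseteq B}\frac{|B|}{|A|}\,y_A\Big)^2\le12\sum_Ay_A^2\le12\Big(1+3\,\mathbb E\sum_B\rho_B^{2\nu}\Big),$$
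where the last step uses $2\nu\le1$. Since $\sum_B|B|=Jm$,
$$\mathbb E\Psi\le CJ^3G^2m+C\,\frac{Z^2}{b^2}\Big(1+\mathbb E\sum_B\rho_B^{2\nu}\Big).\tag{8}$$

*Step 2: accuracy of the reference points.* Consider the $K$ blocks of size $w=m/K$, and recall that $\gamma\le4/m$.

For holding, $\rho_B\le\gamma w\le4/K$. Thus
$$\sum_{|B|=w}\rho_B^{2\nu}\le4K^{1-2\nu}\le4m^{1/\mu-1}.\tag{9}$$

For extrapolation, $r_j^B$ obeys the recursion for $x_j$ with $z_j$ replaced by $z_B$. Therefore
$$\rho_B\le\gamma\sum_{j\in B}|z_j-z_B|\le\frac4m\sum_{A\subsetneq B}|A|\,|d_A|.$$
We have $\sum_{|A|<w}|A|^2\le mw$. By the Cauchy–Schwarz inequality,
$$\sum_{|B|=w}\rho_B\le\frac4m\sqrt{mw\Phi}=4\sqrt{\Phi/K}.$$
Concavity of $t\mapsto t^{2\nu}$ now gives
$$\sum_{|B|=w}\rho_B^{2\nu}\le K^{1-3\nu}(16\Phi)^\nu\le4m^{1/\mu-1}\big(1+\Phi^{1/3}\big).\tag{10}$$

*Step 3: the descent bound.* Suppose $m\ge2$. The choice of $m$ gives $m^{1/\mu}\le(GM/Z)^2$, that is,
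$$(Z/b)^2\,m^{1/\mu-1}\le G^2m.$$
Insert (9) or (10) in (8), sum over the $J$ sizes, and use $\eta=1/(JG\sqrt m)$. We obtain
$$\eta^2\,\mathbb E\Psi\le CJ\quad\text{(holding)},\qquad \eta^2\,\mathbb E\Psi\le C\big(J+\mathbb E\Phi^{1/3}\big)\quad\text{(extrapolation)}.$$
The function $18Ct^{1/3}-t/48$ is bounded above on $[0,\infty)$. Hence the term $\Phi/48$ in (5) absorbs the term with $\Phi^{1/3}$. Lemma 1 yields
$$\mathbb ER_s\le CJ^2G\sqrt m\tag{11}$$
for $s=m$ under either rule, and for all $s\le m$ under holding. If $m=1$, (11) is immediate from $R_1\le L$.

Put
$$\psi(M)=M^{-\kappa}+\Big(\frac Z{GM}\Big)^\mu,\qquad\varepsilon_k=C_1(k+1)^2G\,\psi(2^k).$$
We have $m^{-1/2}\le\sqrt2\,\psi(M)$ and $J\le k+1$. Fix the absolute constant $C_1\ge1$ so that (11) gives $\mathbb ER_s\le m\varepsilon_k$. The function $M\psi(M)$ is nondecreasing, so $\varepsilon_k\le2\varepsilon_{k+1}$.

*Step 4: values of the loss.* The definition of $x_j$ gives $z_j-x_j=\frac m4(x_j-x_{j-1})$. By convexity,
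$$\langle a_j,z_j-\theta^*\rangle\ge\Delta(x_j)+\frac m4\big(\Delta(x_j)-\Delta(x_{j-1})\big).$$
Summation gives
$$\sum_{j\le s}\Delta(x_j)+\frac m4\Delta(x_s)\le\frac m4\Delta(x_0)+R_s.\tag{12}$$
With $s=m$ we get $\mathbb E\Delta(x^{(k+1)})\le\frac14\mathbb E\Delta(x^{(k)})+\varepsilon_k$. Also $\Delta(x^{(0)})\le L\le\varepsilon_0$. By induction,
$$\mathbb E\Delta(x^{(k)})\le4\varepsilon_k.\tag{13}$$

*Step 5: summation over epochs.* Epoch $k$ has between $2^{k+1}$ and $(k+1)2^{k+1}$ arrivals. If it contains arrival $n+1$, then $2^k\le n\le4(k+1)2^k$. Thus
$$\psi(2^k)\le n2^{-k}\psi(n)\le4(k+1)\psi(n),$$
and (13) proves (a).

In case (b), a control differs from $x_0$ with probability at most $1/b\le M^{-1/3}$. Each control of epoch $k$ therefore has expected gap at most $4\varepsilon_k+LM^{-1/3}\le5\varepsilon_k$.

In case (c), each control is an already computed point $x_s$, whose index is fixed or is selected by the current seed. By (11)–(13), $\mathbb E\Delta(x_s)\le8\varepsilon_k$ for every fixed $s$. The same bound holds for the control.

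In both cases the sum in (4) is at most
$$\sum_{k:\ 2^k\le n}16(k+1)2^k\varepsilon_k\le CG\,n\psi(n)\ln^4(2n).$$
This proves (b) and (c). ∎

### E. Proof of Theorem 3

Rescale so that $\Theta$ is the unit ball, and regard the terminal estimate as a control $\theta_{n+1}$. Take positive integers $k\le n+1$ and $w$ with $kw\ge n+1$. *Window* $j$ consists of the indices $i\le n+1$ with $\lceil i/w\rceil=j$.

*The loss.* Put $r=k^{-3/2}/32$. Choose $k$ disjoint groups of $N_1=2(n+1)k/r^2$ coordinates; the assumption on $N$ permits this. Independently for each $j$, let $v_j$ be a uniformly random basis vector from group $j$. Write $y_j(\theta)=\langle v_j,\theta\rangle$. On $\mathbb R^k$ define
$$f_j(y)=\max_{l\le j}(y_l-8rl),\qquad\tilde f_j(y)=\min_{y'}\Big\{f_j(y')+\frac{|y-y'|^2}{2r}\Big\}.$$
Put $Q_j(\theta)=L\tilde f_j(y(\theta))$, $Q_0=0$ and $Q=Q_k$. The function $Q_j$ depends only on $v_1,\ldots,v_j$.

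We use the standard properties of the Moreau envelope of a convex 1-Lipschitz function. The function $\tilde f_j$ is convex, and $f_j-r/2\le\tilde f_j\le f_j$. The minimizing point $y'$ is unique and lies within distance $r$ of $y$. The gradient equals $(y-y')/r$ and is $1/r$-Lipschitz.

If $\max_{l\ge j}|y_l|\le2r$, then $f_k=f_j$ on the ball of radius $r$ about $y$. Indeed, on that ball the $j$-th form exceeds each later one by at least $2r$. The two minimizing points therefore coincide, and
$$\max_{l\ge j}|y_l(\theta)|\le2r\quad\Longrightarrow\quad\nabla Q(\theta)=\nabla Q_j(\theta).\tag{14}$$

Call a control in window $j$ *uninformed* if $\max_{l\ge j}|y_l(\theta)|\le r$. Such a control has $Q(\theta)\ge-L(8rk+3r/2)$. At $\theta=-k^{-1/2}\sum_jv_j$, the loss is at most $-L(k^{-1/2}+8r)$. Hence every uninformed control satisfies
$$\Delta(\theta)\ge\frac{3L}{4\sqrt k}.\tag{15}$$

*Three noises.*

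(i) Take $w=1$, $k=n+1$ and $\xi_i=0$. By (14), an uninformed $\theta_i$ produces the output $\nabla Q_i(\theta_i)$.

(ii) Put $\chi(t)=\min\{1,(2-t/r)_+\}$, $\chi_0=0$ and $\chi_j(\theta)=\chi(\max_{l\ge j}|y_l(\theta)|)$. In window $j$, let
$$\xi_i=(\chi_{j-1}-\chi_j)\nabla Q .$$
At an uninformed control we have $\chi_j=1$. By (14), the output there is
$$\chi\big(|y_{j-1}(\theta_i)|\big)\,\nabla Q_{j-1}(\theta_i),$$
understood as $0$ for $j=1$.

(iii) For a deterministic strategy, use the loss $Q/2$ and the additive noise
$$\xi_i=\tfrac12\big(\nabla Q(\theta_{i-w})-\nabla Q(\theta_i)\big),$$
with the first term omitted for $i\le w$. This is admissible because $\theta_i$ is $\mathcal F_{i-1}$-measurable. If earlier controls were uninformed, the output in window $j$ is $\frac12\nabla Q_{j-1}(\theta_{i-w})$, or $0$ for $j=1$.

In each case, consider the auxiliary run in which the stated output formula is always used. In that run, the controls of window $j$ are functions of the seeds, the arrival times and $v_1,\ldots,v_{j-1}$. For $l\ge j$, such a control satisfies $\mathbb E\,y_l(\theta_i)^2\le1/N_1$.

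By Chebyshev's inequality and a union bound, all $n+1$ controls are uninformed with probability at least
$$1-\frac{(n+1)k}{N_1r^2}=\frac12 .$$
This holds conditionally on the seeds and the arrival times. On this event the true and auxiliary runs coincide, by induction on $i$.

By Appendix A, $\mathbb E\min\{X_T,n\}\ge\bar\lambda T-1/e\ge n/5$. Together with (15), this shows that, on average over $(v_j)$,
$$\frac{\mathcal R_T}n\ge\frac{cL}{\sqrt k},\qquad\mathbb E\Delta(\theta_{n+1})\ge\frac{cL}{\sqrt k}.\tag{16}$$
Each inequality therefore holds for some fixed $(v_j)$.

All three noises are bounded by $L$, so A3 holds. It remains to check A4 and to choose $k$. Case (i) gives the term $Ln^{-1/2}$ in both parts of the theorem.

*Part (a), $\nu\le1/3$.* Use noise (ii). Its partial sum up to position $o$ of window $j$ is
$$-\big(o\chi_j+(w-o)\chi_{j-1}\big)\nabla Q .$$
The scalar factor in parentheses lies in $[0,w]$ and is $w/r$-Lipschitz. Hence any sum $S$ of consecutive noises is bounded by $wL$ and is $3wL/r$-Lipschitz. With $D=2$, this gives
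$$|S(p)-S(q)|\le2wL\min\Big\{1,\frac3r\,\frac{|p-q|}D\Big\}\le10\,wL\,k^{3\nu/2}\Big(\frac{|p-q|}D\Big)^\nu .$$

Put $k_0=(20Ln/Z)^{2\mu_3}\ge1$. If $k_0>n$, then $(Z/Ln)^{\mu_3}\le20n^{-1/2}$, and case (i) suffices. Otherwise take $k=\lceil k_0\rceil\le n$ and $w=\lceil(n+1)/k\rceil\le2n/k$. Then
$$10wLk^{3\nu/2}\le20Ln\,k^{-1/(2\mu_3)}\le Z,$$
so A4 holds. Since $k\le2k_0$, (16) gives the term $L(Z/Ln)^{\mu_3}$.

*Part (a), $\nu>1/3$.* Fix a unit vector $v$. Use the two instances $Q(\theta)=\pm(Z/n)\langle v,\theta\rangle$ and $\xi_i=\mp(Z/n)v$. They satisfy A1, A3 and A4, and all outputs are zero. At every control, the average of their gaps is $Z/n$. This gives the required term, since $\mu_3=1$.

*Part (b).* If $Z<L$, case (i) suffices. Otherwise use noise (iii) with $w=\lfloor Z/L\rfloor$ and $k=\lceil(n+1)/w\rceil\le4Ln/Z$. The partial sums telescope and have norm at most $wL/2$. Thus every sum of consecutive noises has norm at most $Z$, and A4 holds. Now (16) gives $\mathcal R_T\ge c\sqrt{LZn}$. ∎

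### F. Sharpness of Theorem 3(b)

Let the noise be additive, let A1–A4 hold with $Z\le Gn$, and rescale so that $D=1$. Put $b=\max\{1,\lceil Z/G\rceil\}$, and let $m$ be the smallest power of two with $bm\ge n$. Then $bm\le2n$.

Run (3) with $\eta=1/(G\sqrt m)$. Apply each $z_j$ for $b$ arrivals, and let $\hat\Sigma_B$ be $1/b$ times the sum of the outputs received during $B$. This strategy is deterministic. With $a_j=\partial Q(z_j)$, assumption A4 gives $\mathbb E|e_B|^2\le2G^2|B|$. Lemma 1 then gives $\mathbb ER_m\le38JG\sqrt m$. By (4), restoring $D$,
$$\mathcal R_T\le CD\sqrt{G(G+Z)\,n}\,\ln(2n).\qquad∎$$
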